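# Exact Complexity Exponents of a Regularized Newton Method on Bounded Level Sets, with and without Nonpositive-Curvature Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case iteration complexity of the regularized Newton method R2N on nonconvex problems with a bounded level set. Hessians and linear solves are exact. The result covers every dimension $n\ge2$ and every number $r\ge2$ of Lipschitz continuous derivatives. If the method responds to nonpositive curvature only by increasing the regularization parameter, the exponent of $\epsilon^{-1}$ is $\min\{2,\,1+(n-2)/r\}$. If it also performs an Armijo-Goldstein line search along the detected direction, the exponent is $\min\{2,\max\{n/r,\ 1/2+3(n-2)/(2r)\}\}$. No other treatment of nonpositive curvature improves on the second exponent, which is also that of the classical trust-region method. Thus, exploiting nonpositive curvature lowers the exponent if and only if $r\ge3$ and $n\le r+1$, and the classical exponent $2$ is sharp if and only if $n\ge r+2$. The upper bounds follow from a second-order counterpart of the quantitative Sard theorem. The lower bounds come from Newton trajectories that follow nearly space-filling paths.

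## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ may be nonconvex, has $r\ge2$ locally Lipschitz continuous derivatives, and has a bounded initial level set. The method R2N of Rahbarnia, Monnet and Orban [15] shifts the model Hessian by a multiple of the identity and adjusts the shift by a ratio test. When the shifted matrix is not positive definite, it either increases the shift or searches along a direction of nonpositive curvature.

With bounded model Hessians, R2N finds a gradient of norm at most $\epsilon$ in $O(\epsilon^{-2})$ iterations. The authors of [15] conclude that detecting nonpositive curvature does not improve this worst case, although they report that its treatment matters in practice. In their slow examples, as in the classical examples for Newton's method [2, 3], the iterates travel a distance that tends to infinity as $\epsilon\to0$. Such examples do not determine the complexity on a bounded level set.

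For $\theta\in\{\frac12,1\}$, define
$$\beta_\theta:=\min\left\{2,\ \max\left\{\frac nr,\ \theta+(2-\theta)\frac{n-2}{r}\right\}\right\}.\tag{2}$$
For all $n\ge2$ and $r\ge2$, we prove upper and lower bounds that match up to powers of $\log(1/\epsilon)$:

- if nonpositive curvature only triggers an increase of the shift, the worst-case number of iterations is $\epsilon^{-\beta_1}$;
- if it also triggers an Armijo-Goldstein line search on the quadratic model, that number is $\epsilon^{-\beta_{1/2}}$;
- the order $\epsilon^{-\beta_{1/2}}$ is attained with a positive definite Hessian at every iterate, so no treatment of nonpositive curvature can do better;
- the classical trust-region Newton method also has exponent $\beta_{1/2}$.

Table 1 lists the first values.

| | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n\ge6$ |
|---|---|---|---|---|---|
| $r=2$ | 1 (1) | 3/2 (3/2) | 2 (2) | 2 (2) | 2 (2) |
| $r=3$ | 2/3 (1) | 1 (4/3) | 3/2 (5/3) | 2 (2) | 2 (2) |
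| $r=4$ | 1/2 (1) | 7/8 (5/4) | 5/4 (3/2) | 13/8 (7/4) | 2 (2) |

*Table 1. The exponent $\beta_{1/2}$ with nonpositive-curvature steps and, in parentheses, the exponent $\beta_1$ without them.*

We assume neither nondegeneracy of the critical points nor a Łojasiewicz inequality. We do require exact Hessians and exact subproblem solves, and our constants depend on $n$.

### Related Research

Bounds in $O(\epsilon^{-2})$ for quadratic regularization appear in Ueda and Yamashita [17], in Diouane, Habiboullah and Orban [7], and in [15]. Cartis, Gould and Toint [2, 3] show that Newton's method can be that slow. Cubic regularization [13] achieves $O(\epsilon^{-3/2})$. Gratton, Jerad and Toint [10] come within a logarithm of that order by combining a gradient-dependent shift with negative-curvature steps. None of those bounds depends on $n$ or on higher derivatives.

Gratton, Sim and Toint [11] replace $O(\cdot)$ with $o(\cdot)$ for a fixed objective, and ask whether more can be said about specific methods. Curtis and Robinson [6] obtain faster rates in regions where the gradient or the negative curvature dominates the optimality gap. Josz [12] proves an $o(1/k)$ rate for the gradient method on definable functions. Work on complexity in fixed dimension [1, 18, 22] concerns the best possible algorithm rather than Newton's method.

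Our upper bounds adapt the method of Yomdin [20, 21], who controls near-critical values through local polynomial approximation. His theorem concerns points where the gradient is small. We need instead the points where the quadratic model predicts little decrease, and Lemmas 2–4 provide the corresponding estimates. Our local rescaling is in the spirit of Fefferman and Phong [8]. The paths in our examples are lattice versions of the curves of Osgood [14] and Whitney [19], and one example uses the valley of Rosenbrock's function.

### Organization of the Paper

Section 2 states our assumption and two known results. Section 3 introduces the models and a local length scale, and Section 4 states the algorithm. Section 5 proves a counting theorem for descent sequences, from which Section 6 derives the upper bounds. Sections 7 and 8 give the matching examples, and Section 9 discusses the results.

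### Notation

The closed Euclidean ball is $\mathcal B(x,t)$, and $\partial_e$ is the derivative along $e$. The derivative $\nabla^jf(x)$ carries its operator norm, which by symmetry equals $\max_{\|e\|=1}|\partial_e^jf(x)|$. The $C^{r,1}$ norm of a function is the least common bound on its derivatives of orders $0,\dots,r$ and on the Lipschitz constant of the last one.

We write $f_k$, $g_k$ and $H_k$ for the value, gradient and Hessian at $x_k$. Throughout, $0<\epsilon\le\frac12$, $\Lambda:=\log(1/\epsilon)$, and $k_\epsilon$ is the first $k$ with $\|g_k\|\le\epsilon$. Positive constants $c$ and $C$ may change between occurrences. They depend only on the constants of Problem Assumption 1 and the parameters of the algorithm, including $\sigma_0$.

## 2 Background

**Problem Assumption 1.** The integers $n$ and $r$ are at least $2$, $f\in C^r(\mathbb R^n)$, and there are $L,R\ge1$ such that

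1. $\{x\mid f(x)\le f(x_0)\}\subseteq\mathcal B(0,R)$;
2. on $\mathcal B(0,R+1)$, $\|\nabla^jf\|\le L$ for $1\le j\le r$, and $\nabla^rf$ is $L$-Lipschitz.

The assumption is in force in Sections 3–6. The case $r=2$ is that of a Lipschitz Hessian.

We use a uniform bound from semialgebraic geometry and Whitney's extension theorem.

**Proposition 1** ([21, Chapter 4]). *Let $\mathcal A\subseteq\mathbb R^p\times\mathbb R^n$ be semialgebraic, with fibers $\{v\mid(a,v)\in\mathcal A\}$ that are compact subsets of the unit ball. There is $K$, independent of $a$, such that each fiber has at most $K$ connected components, and any two points of a component are joined in it by a curve of length at most $K$.*

**Proposition 2** ([16, Chapter VI, Theorem 4]). *Let a polynomial $P_y$ of degree at most $r$ be given at each point $y$ of a closed subset of $\mathbb R^m$. Assume that, for all $y,y'$ in that set and $0\le j\le r$,*
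$$\|\nabla^jP_y(y)\|\le M,\qquad\|\nabla^j(P_y-P_{y'})(y)\|\le M\|y-y'\|^{r+1-j}.\tag{3}$$
*Then some function on $\mathbb R^m$, of $C^{r,1}$ norm at most $C(m,r)M$, has Taylor polynomial $P_y$ at each $y$.*

Let $0<h\le1$. Expanding $P_{y'}$ about $y'$ shows that the second inequality in (3) holds, with $M$ independent of $h$, for every pair such that
$$\|y-y'\|\ge ch,\qquad|P_y(y)-P_{y'}(y')|\le C\|y-y'\|^{r+1},\tag{4}$$
provided the prescribed derivatives of each order $j\ge1$ are at most $Ch^{r+1-j}$.

## 3 Models and Local Scaling

The quadratic model is $\varphi(s;x):=f(x)+\nabla f(x)^Ts+\frac12s^T\nabla^2f(x)s$. As in [4], we measure criticality by the largest model decrease in a ball,
$$\xi_f(x,\ell):=\max_{\|s\|\le\ell}\ \varphi(0;x)-\varphi(s;x).\tag{5}$$
This quantity is nondecreasing in $\ell$. A maximizer satisfies $\nabla f(x)^Ts\le0$, so scaling it gives
$$\xi_f(x,t\ell)\ge t^2\xi_f(x,\ell)\qquad(0\le t\le1).\tag{6}$$

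For $x\in\mathcal B(0,R)$, define
$$\tau(x):=\max\left\{\epsilon^{1/r},\ \max_{1\le j\le r}\left(\frac{\|\nabla^jf(x)\|}{L}\right)^{\frac1{r+1-j}}\right\},\qquad\ell_\theta(x):=\tau(x)\left(\frac{\epsilon}{\tau(x)^r}\right)^\theta.\tag{7}$$
Then $\ell_1(x)\le\ell_{1/2}(x)\le\tau(x)\le1$. The lengths $\ell_1$ and $\ell_{1/2}$ are the natural scales of a gradient step and of a Newton step, respectively.

Given $a\in\mathcal B(0,R)$, we set $\tau:=\tau(a)$ and consider
$$F(y):=\frac{f(a+\tau y)}{L\tau^{r+1}},\qquad\|y\|\le1.\tag{8}$$

**Lemma 1.**

1. *$\nabla^rF$ is $1$-Lipschitz, and $\|\nabla^jF(0)\|\le1$ for $1\le j\le r$. Equality holds for some $j$ unless $\tau^r=\epsilon$.*
2. *$\|\nabla^jF(y)-\nabla^jF(0)\|\le2\|y\|$ for $0\le j\le r$. On $\mathcal B(a,\tau)$, $\nabla^2f$ is bounded by $3L\tau^{r-1}$ and is $3L\tau^{r-2}$-Lipschitz.*
3. *If $x\in\mathcal B(0,R)\cap\mathcal B(a,\tau/4)$, then $\frac12\tau\le\tau(x)\le\frac32\tau$.*

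*Proof.* Part 1 restates the definitions. Taylor's theorem bounds the difference in part 2 by $\exp(\|y\|)-1\le2\|y\|$. Hence the derivatives of $F$ of orders $1,\dots,r$ are at most $3$, which gives the claims on $\nabla^2f$.

For $x=a+\tau y$, the ratio $\tau(x)/\tau$ is the maximum of $\epsilon^{1/r}/\tau$ and the numbers $\|\nabla^jF(y)\|^{1/(r+1-j)}$. If $\|y\|\le\frac14$, each of these norms is within $\frac12$ of its value at $0$, and part 3 follows. ∎

## 4 Algorithm Statement

For a trial step $s_k$, let
$$\xi_k:=\varphi(0;x_k)-\varphi(s_k;x_k),\qquad\rho_k:=\frac{f(x_k)-f(x_k+s_k)}{\xi_k}.\tag{9}$$
We borrow the names Base, Fast, Sigma and AG from [15].

**Algorithm 1 (R2N with exact solves).** Choose $x_0$, $\sigma_0>0$, $0<\eta_1\le\eta_2<1$, $0<\rho_L<\rho_U<1$ and $0<\gamma_3<1<\gamma_1\le\gamma_2$. For $k=0,1,\dots$, perform one of the following.

1. *Positive curvature.* If $H_k+\frac12\sigma_kI\succ0$, solve $(H_k+\sigma_kI)s_k=-g_k$. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
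   - If $\rho_k\ge\eta_2$, the iteration is very successful. Set $\sigma_{k+1}=\gamma_3\sigma_k$ (Base) or $\sigma_{k+1}=\gamma_3\min(\sigma_k,\|g_{k+1}\|)$ (Fast).
   - If $\eta_1\le\rho_k<\eta_2$, choose $\sigma_{k+1}\in[\sigma_k,\gamma_1\sigma_k]$.
   - If $\rho_k<\eta_1$, choose $\sigma_{k+1}\in[\gamma_1\sigma_k,\gamma_2\sigma_k]$.
2. *Nonpositive curvature.* Otherwise, choose $\sigma_{k+1}\in[\gamma_1\sigma_k,\gamma_2\sigma_k]$ and apply the handler.
   - **Sigma:** set $x_{k+1}=x_k$.
   - **AG:** take any $d_k\ne0$ with $d_k^T(H_k+\frac12\sigma_kI)d_k\le0$ and $g_k^Td_k\le0$. Find a positive multiple $s_k$ of $d_k$ with $\rho_L\le\rho_k\le\rho_U$, and set $x_{k+1}=x_k+s_k$.

All our results hold for both Base and Fast. Those on Sigma hold, with the same proofs, if the curvature test is $H_k+\sigma_kI\succ0$. That is the direct-solver configuration of [15], with $\sigma_{\min}=0$ and no reset to the Cauchy step.

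Our AG handler differs from that of [15] in three respects. The curvature test has a margin, the shift increases, and the Armijo-Goldstein conditions refer to the quadratic model, in the spirit of [9]. In return, $d_k$ need not be gradient related.

Every trial step satisfies
$$\xi_k\ge\tfrac14\sigma_k\|s_k\|^2.\tag{10}$$
Indeed, $\xi_k=\frac12s_k^T(H_k+\sigma_kI)s_k+\frac12\sigma_k\|s_k\|^2$ in case 1, and $\xi_k\ge-\frac12s_k^TH_ks_k$ in case 2.

The line search is well defined. The ratio is continuous in the step length and tends to $1$ at zero. Its upper limit at infinity is at most $0$ because $f$ is bounded below. We count iterations, each of which requires at most one gradient and one Hessian. We do not count objective evaluations inside the line search.

## 5 Objective Values at Points of Small Model Decrease

A cubic polynomial cannot have two local minimizers with different values. Our first lemma quantifies this fact.

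**Lemma 2.** *Let $P$ be a polynomial with $\|\nabla^4P\|\le M$ on the segment $[y,y']$, and let $\|y-y'\|\le\ell$. Then*
$$P(y)-P(y')\le\tfrac32\xi_P(y,\ell)+\tfrac13\xi_P(y',\ell)+\tfrac1{24}M\ell^4.$$

*Proof.* Let $d:=y'-y$ and $\psi(t):=P(y+td)$. On $[0,1]$, $\psi''$ differs from its linear interpolant by at most $\frac12t(1-t)M\ell^4$. Hence
$$\psi(1)-\psi(0)=\psi'(0)+\int_0^1(1-t)\psi''(t)\,dt\ge\psi'(0)+\tfrac13\psi''(0)+\tfrac16\psi''(1)-\tfrac1{24}M\ell^4.$$
The step $\frac23d$ at $y$ gives $\psi'(0)+\frac13\psi''(0)\ge-\frac32\xi_P(y,\ell)$. The steps $\pm d$ at $y'$ give $\psi''(1)\ge-2\xi_P(y',\ell)$. ∎

In the next two lemmas, $F$ is given by (8). If $\|z\|\le\frac18$, $h\le\frac18$, and $P$ is the Taylor polynomial of degree $r$ of $F$ at $z$, then
$$\|\nabla^j(F-P)\|\le h^{r+1-j}\quad\text{on }\mathcal B(z,h),\qquad0\le j\le r.\tag{11}$$

**Lemma 3.** *Let $\|z\|\le\frac18$, $0<\ell\le h\le\frac18$ and $\delta:=\ell h^r\ge\ell^4$. The values of $F$ on $\{y\in\mathcal B(z,h)\mid\xi_F(y,\ell)\le\delta\}$ lie in at most $C$ intervals of length $Ch^{r+1}$.*

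*Proof.* By (11), $|\xi_F(y,\ell)-\xi_P(y,\ell)|\le\ell h^r+\frac12\ell^2h^{r-1}\le2\delta$. The set in the statement is therefore contained in
$$\mathcal A:=\{y\in\mathcal B(z,h)\mid\xi_P(y,\ell)\le3\delta\}.$$
By the Tarski-Seidenberg theorem, the compact sets $(\mathcal A-z)/h$ are fibers of one semialgebraic set, whose parameters are $z,h,\ell,\delta$ and the coefficients of $P$. By Proposition 1, $\mathcal A$ has at most $C$ components, and two points of a component are joined in it by a curve of length at most $Ch$.

Divide that curve into at most $Ch/\ell$ arcs of length at most $\ell$. Lemma 1 gives $\|\nabla^4P\|\le C$ on $\mathcal B(z,h)$. By Lemma 2, the values of $P$ at the ends of an arc differ by at most $C\delta$. Thus $P$ varies by at most $C\delta h/\ell=Ch^{r+1}$ on each component, and (11) with $j=0$ concludes. ∎

About $h^{-n}$ balls of radius $h$ cover the domain of $F$. We now show that the relevant points require only as many as a hypersurface does, up to a logarithm.

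**Lemma 4.** *There is $h_0\in(0,\frac18]$, depending only on $n$ and $r$, with the following property. If $\|\nabla^jF(0)\|=1$ for some $1\le j\le r$, and $h\le h_0$, then*
$$\mathcal Z:=\{y\in\mathcal B(0,\tfrac18)\mid\|\nabla F(y)\|\le h^r+h\|\nabla^2F(y)\|\}$$
*is covered by at most $Ch^{1-n}\log(1/h)$ balls of radius $h$ centered in $\mathcal Z$.*

*Proof.* Choose a unit vector $\bar e$ with $|\partial_{\bar e}^jF(0)|=1$. A quadratic form that vanishes on a spherical cap is zero. Hence there is a finite set $\mathcal E$ of unit vectors within $1/(4r)$ of $\bar e$ such that $\|A\|\le C\max_{e\in\mathcal E}|e^TAe|$ for all symmetric $A$. By rotation, we may take $|\mathcal E|$ and $C$ independent of $\bar e$. Lemma 1 gives
$$|\partial_e^jF(y)|\ge1-\tfrac{j}{4r}-\tfrac12\ge\tfrac14\qquad(e\in\mathcal E,\ \|y\|\le\tfrac14).\tag{12}$$
If $j=1$, $\mathcal Z$ is empty for small $h_0$. Assume that $j\ge2$.

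Take a maximal $h$-separated subset of $\mathcal Z$. The balls of radius $h$ about its points cover $\mathcal Z$, and no point lies in more than $3^n$ of them. Fix one such ball $\mathcal B(z,h)$, over which all maxima below are taken. Let $M$ be the power of two with $M/2<\max\|\nabla^2F\|\le M$.

By equivalence of norms and scaling, polynomials $Q$ of degree at most $r$ satisfy $\max\|\nabla^iQ\|\le Ch^{-i}\max|Q|$. With $Q=\partial_e^2P$ and $i=j-2$, (12) yields $\max\|\nabla^2P\|\ge ch^{r-2}$. For small $h_0$, (11) then gives
$$ch^{r-2}\le M\le6,\qquad\max\|\nabla^2(F-P)\|\le ChM.$$
Thus $\max|\partial_e^2P|\ge cM$ for some $e\in\mathcal E$. The polynomial inequality with $i=1$ shows that $|\partial_e^2P|$ exceeds half of its maximum on a part of the ball of volume at least $ch^n$. Moreover, $z\in\mathcal Z$ implies $\max\|\nabla F\|\le h^r+2hM\le3hM$. For small $h_0$ and a constant $c'>0$, the ball therefore meets
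$$\mathcal V(e,M):=\{y\in\mathcal B(0,\tfrac14)\mid|\partial_eF(y)|\le3hM,\ |\partial_e^2F(y)|\ge c'M\}$$
in a set of volume at least $ch^n$.

On a chord of $\mathcal B(0,\frac14)$ parallel to $e$, (12) and Rolle's theorem show that $\partial_e^2F$ has at most $j-2$ zeros. The chord thus splits into at most $j-1$ segments on which $\partial_eF$ is monotone. Each segment meets $\mathcal V(e,M)$ in a set of length at most $6h/c'$, so $\mathcal V(e,M)$ has volume at most $Ch$. Each pair $(e,M)$ accounts for at most $Ch^{1-n}$ balls, and there are at most $C\log(1/h)$ pairs. ∎

We can now count the iterations of any descent method that realize a fraction of the decrease (5). Fix $\kappa>0$, let $\{f_k\}$ be nonincreasing, and set $f_{-2}=f_{-1}=f_0$. We call $k$ *$\theta$-productive* if
$$\|g_k\|>\epsilon\qquad\text{and}\qquad f_{k-2}-f_{k+1}\ge\kappa\,\xi_f(x_k,\ell_\theta(x_k)).\tag{13}$$

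**Theorem 1.** *For $\theta\in\{\frac12,1\}$, at most $C\epsilon^{-\beta_\theta}\Lambda^3$ indices are $\theta$-productive, where $C$ also depends on $\kappa$.*

*Proof.* A $\frac12$-productive index is $1$-productive, and $\beta_{1/2}=\beta_1$ when $r=2$. We may therefore assume that $\theta=1$ or $r\ge3$, so that $\theta(r+1)\ge2$. Set $\bar\beta:=\theta+(2-\theta)(n-2)/r$.

We use the following observation. If $p$ indices satisfy $f_{k-2}-f_{k+1}\ge\delta$, and their values $f_k$ lie in an interval of length $\omega$, then
$$p\le3+3\omega/\delta.\tag{14}$$
To see it, discard the first two indices and the last one, and sum over the others. Each one-step decrease appears at most three times.

We first count the productive indices with $x_k=a+\tau y_k$ and $\|y_k\|\le\frac18$, where $a$, $\tau$ and $F$ are as in (8). Set $\tilde\epsilon:=\epsilon/\tau^r\in[\epsilon,1]$ and $\ell:=\tilde\epsilon^\theta$. By Lemma 1, $\ell_\theta(x_k)\ge c\tau\ell$. Hence (6) and (13) give
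$$f_{k-2}-f_{k+1}\ge cL\tau^{r+1}\xi_F(y_k,\ell).\tag{15}$$
Because $\|\nabla F(y_k)\|\ge\tilde\epsilon/L$ and $\|\nabla^2F\|\le3$, a gradient step of length $\tilde\epsilon/(3L)$ shows that
$$\xi_F(y_k,\ell)\ge\tilde\epsilon^2/(6L^2).\tag{16}$$

Assign to $k$ the smallest $\delta\in\{\tilde\epsilon^2,2\tilde\epsilon^2,4\tilde\epsilon^2,\dots\}$ with $\xi_F(y_k,\ell)\le\delta$. At most $C\Lambda$ values of $\delta$ occur, and $\xi_F(y_k,\ell)\ge c\delta$. Fix $\delta$ and set $h:=(\delta/\ell)^{1/r}$. Then $\delta\ge\ell^4$ and $h\ge\tilde\epsilon^{(2-\theta)/r}\ge\ell$.

If $h>h_0$, then $\delta\ge c\ell$. Since $F$ varies by at most a constant, (14) and (15) bound the number of indices assigned to $\delta$ by $C/\ell\le C\tilde\epsilon^{-\bar\beta}$.

If $h\le h_0$, then $\tilde\epsilon<1$, so Lemma 4 applies by Lemma 1. A gradient step of length $\ell$ gives
$$\|\nabla F(y_k)\|\le\delta/\ell+\tfrac12\ell\|\nabla^2F(y_k)\|,$$
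whence $y_k\in\mathcal Z$. By Lemmas 3 and 4, the values $F(y_k)$ lie in at most $Ch^{1-n}\Lambda$ intervals of length $Ch^{r+1}=C\delta h/\ell$. By (14) and (15), the number of indices assigned to $\delta$ is at most
$$Ch^{2-n}\ell^{-1}\Lambda\le C\tilde\epsilon^{-\bar\beta}\Lambda,$$
where we used $n\ge2$. In total, at most $C(\tau^r/\epsilon)^{\bar\beta}\Lambda^2$ productive indices have $x_k\in\mathcal B(a,\tau/8)$.

Now let $t\in[\epsilon^{1/r},1]$ be a power of two. The set $\{x\in\mathcal B(0,R)\mid t/2<\tau(x)\le t\}$ is covered by at most $Ct^{-n}$ balls of radius $t/16$ centered in it. It therefore accounts for at most
$$Ct^{r\bar\beta-n}\epsilon^{-\bar\beta}\Lambda^2\le C\max(\epsilon^{-\bar\beta},\epsilon^{-n/r})\Lambda^2$$
productive indices. There are at most $C\Lambda$ values of $t$.

Finally, (15) and (16) with $a=x_k$ show that every productive index satisfies $f_{k-2}-f_{k+1}\ge c\epsilon^2\tau^{1-r}\ge c\epsilon^2$. By (14), their number is also at most $C\epsilon^{-2}$. ∎

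## 6 Worst-Case Complexity

Write $\tau_k:=\tau(x_k)$. If the segment $[x_j,x_j+s_j]$ lies in $\mathcal B(x_k,\tau_k)$, then Lemma 1, Taylor's theorem and (10) give
$$|1-\rho_j|\le\frac{L\tau_k^{r-2}\|s_j\|^3}{2\xi_j}\le\frac{2L\tau_k^{r-2}\|s_j\|}{\sigma_j}.\tag{17}$$

**Lemma 5.** *Let $C_1:=4L/(1-\eta_2)$. If $g_k\ne0$ and $\sigma_k\ge C_1\tau_k^{r-1}$, then $k$ is a very successful positive-curvature iteration. Consequently, $\sigma_k\le\sigma_{\max}:=\max(\sigma_0,\gamma_2C_1)$ for all $k$.*

*Proof.* We have $\|H_k\|\le L\tau_k^{r-1}\le\sigma_k/4$, so the curvature test holds. Since $\|g_k\|\le L\tau_k^r$, we obtain $\|s_k\|\le2\|g_k\|/\sigma_k\le\tau_k$. By (17), $|1-\rho_k|\le2L/C_1<1-\eta_2$. In particular, $\sigma_k$ can increase only when it is below $C_1$. ∎

**Theorem 2.** *Algorithm 1 satisfies $k_\epsilon\le C\epsilon^{-\beta_1}\Lambda^5$ with the Sigma handler, and $k_\epsilon\le C\epsilon^{-\beta_{1/2}}\Lambda^5$ with the AG handler.*

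*Proof.* Let $\|g_k\|>\epsilon$ for all $k\le K$. Let $\mathcal S$ be the set of positive-curvature iterations $k<K$ whose step is accepted. An iteration in $\mathcal S$ divides $\sigma_k$ by at most $C/\epsilon$, and every other iteration multiplies it by at least $\gamma_1$. By Lemma 5,
$$K\le C(1+|\mathcal S|)\Lambda.\tag{18}$$

Let $\theta=1$ for Sigma and $\theta=\frac12$ for AG. We partition $\mathcal S$ into *short* and *long* iterations so that, for a constant $\kappa$ in (13):

- (a) every long iteration is $\theta$-productive;
- (b) every short iteration is very successful and has $\sigma_k\ge\epsilon$;
- (c) if $k\ge1$ is short and $k-1$ is not, then $k-1$ or $k+1$ is $\theta$-productive.

By (b) and Lemma 5, at most $C\Lambda$ consecutive iterations are short. Then (a), (c) and Theorem 1 give $|\mathcal S|\le C\epsilon^{-\beta_\theta}\Lambda^4$, and (18) yields the result. It remains to define the partitions.

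*The Sigma handler.* Call $k\in\mathcal S$ short if $\sigma_k>\gamma_2C_1\tau_k^{r-1}$. Lemma 5 and $\tau_k^{r-1}\ge\epsilon$ give (b).

If $k$ is long,
$$\xi_k\ge\tfrac12g_k^T(H_k+\sigma_kI)^{-1}g_k\ge c\|g_k\|^2\tau_k^{1-r}.$$
Since $\ell_1(x_k)=\epsilon\tau_k^{1-r}$ and $\|H_k\|\le L\tau_k^{r-1}$, we also have
$$\xi_f(x_k,\ell_1(x_k))\le C\|g_k\|^2\tau_k^{1-r}.\tag{19}$$
This proves (a).

If $k$ is short and $k-1\notin\mathcal S$, then $x_{k-1}=x_k$ and $\sigma_{k-1}\ge\sigma_k/\gamma_2>C_1\tau_{k-1}^{r-1}$, which contradicts Lemma 5. Hence (c) follows from (a).

*The AG handler.* Fix $\nu>0$ with $4L\gamma_2^2\nu<1-\max(\eta_2,\rho_U)$. Write $\bar\ell_k:=\ell_{1/2}(x_k)$, so that $\tau_k^{r-2}\bar\ell_k^2=\epsilon$. Call $k\in\mathcal S$ short if $\|s_k\|\le\nu\bar\ell_k$.

A positive-curvature step minimizes $\varphi(s;x_k)+\frac12\sigma_k\|s\|^2$, so $\xi_k=\xi_f(x_k,\|s_k\|)$. If $k$ is long, (6) gives $\xi_k\ge\nu^2\xi_f(x_k,\bar\ell_k)$, which proves (a).

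Let $k$ be short. Since $g_k+H_ks_k=-\sigma_ks_k$, Lemma 1 gives
$$\epsilon<\|g_{k+1}\|\le\sigma_k\|s_k\|+\tfrac32L\tau_k^{r-2}\|s_k\|^2\le\sigma_k\|s_k\|+\tfrac12\epsilon.\tag{20}$$
Consequently,
$$\|g_{k+1}\|\le\sigma_k\bar\ell_k,\qquad\sigma_k\ge\epsilon/\bar\ell_k=\tau_k^{r-2}\bar\ell_k.\tag{21}$$
For $j\in\{k-1,k\}$, the segment $[x_j,x_j+s_j]$ has $x_k$ as an endpoint, and $\sigma_j\ge\sigma_k/\gamma_2$. By (17) and (21),
$$\|s_j\|\le2\gamma_2\nu\bar\ell_k\quad\Longrightarrow\quad\rho_j\ge1-4L\gamma_2^2\nu>\max(\eta_2,\rho_U).\tag{22}$$
The case $j=k$ and (21) prove (b).

For (c), suppose first that $k-1$ is a rejected positive-curvature iteration. Then $x_{k-1}=x_k$, and every eigenvalue $\lambda$ of $H_k$ exceeds $-\frac12\sigma_{k-1}$. Thus $(\lambda+\sigma_k)/(\lambda+\sigma_{k-1})\le2\gamma_2$ and $\|s_{k-1}\|\le2\gamma_2\|s_k\|$, which contradicts (22). If $k-1$ is long, (a) applies.

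In the remaining case, $k-1$ is a nonpositive-curvature iteration. As $\rho_{k-1}\le\rho_U$, (22) gives $\|s_{k-1}\|>2\gamma_2\nu\bar\ell_k$. By (10),
$$f_{k-1}-f_k\ge\rho_L\xi_{k-1}\ge c\sigma_k\bar\ell_k^2.$$
On the other hand, Lemma 1 and (21) give $\bar\ell_{k+1}\le C\bar\ell_k$ and
$$H_{k+1}\succeq-(\sigma_k+3L\tau_k^{r-2}\bar\ell_k)I\succeq-C\sigma_kI.$$
With the gradient bound in (21), we obtain
$$\xi_f(x_{k+1},\bar\ell_{k+1})\le C\sigma_k\bar\ell_k^2\le C(f_{k-1}-f_k).$$
Hence $k+1$ is $\frac12$-productive. ∎

By the *trust-region method* we mean the following. The step $s_k$ is a global minimizer of $\varphi(\cdot;x_k)$ on $\mathcal B(0,\Delta_k)$, and is accepted if $\rho_k\ge\eta_1$. The quantity $1/\Delta_k$ is updated like $\sigma_k$ in case 1 of Algorithm 1 with the Base rule, starting from $\Delta_0\ge1$.

**Theorem 3.** *The trust-region method satisfies $k_\epsilon\le C\epsilon^{-\beta_{1/2}}\Lambda^4$.*

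*Proof.* Let $K$, $\nu$ and $\bar\ell_k$ be as above, and let $\mathcal S$ be the set of accepted iterations $k<K$. The first inequality in (17) remains valid.

If $\Delta_k\le(1-\eta_2)\epsilon/L$, then $\xi_k\ge\frac12\epsilon\Delta_k$, and (17) shows that $k$ is very successful. Hence $\Delta_k\ge c\epsilon$ for all $k\le K$, and $K\le C(|\mathcal S|+\Lambda)$.

Call $k\in\mathcal S$ short if $\Delta_k\le\nu\bar\ell_k$. Since $\xi_k=\xi_f(x_k,\Delta_k)$, all other iterations in $\mathcal S$ are $\frac12$-productive by (6).

By [5, Corollary 7.2.2], there is $\lambda_k\ge0$ with $(H_k+\lambda_kI)s_k=-g_k$, $H_k+\lambda_kI\succeq0$ and $\lambda_k(\Delta_k-\|s_k\|)=0$. If $k$ is short, (20) holds with $\lambda_k$ in place of $\sigma_k$. Therefore $\|s_k\|=\Delta_k$ and $\xi_k\ge\frac12\lambda_k\Delta_k^2\ge\frac14\epsilon\Delta_k$.

It follows that any iteration at $x_k$ with radius in $[\Delta_k,\gamma_2\Delta_k]$ has $|1-\rho|\le2L\gamma_2^3\nu^2<1-\eta_2$. Thus a short iteration is very successful and does not follow a rejected one. Short iterations have $c\epsilon\le\Delta_k\le1$, so at most $C\Lambda$ of them are consecutive. Theorem 1 concludes. ∎

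**Remark 1.** Steepest descent with the usual Armijo-Goldstein conditions takes steps $-\alpha_kg_k$ with $\alpha_k\ge c\tau_k^{1-r}$. This follows from Lemma 1 if $\alpha_k\|g_k\|\le\tau_k$, and from $\|g_k\|\le L\tau_k^r$ otherwise. By (19) and Theorem 1, its exponent is at most $\beta_1$.

## 7 Slow Convergence in the Absence of Nonpositive Curvature

In this section and the next, $\epsilon$ is sufficiently small, and constants depend only on $n$, $r$ and the parameters of the algorithm. We begin with a long lattice path whose distant portions stay apart.

**Lemma 6.** *Let $1\le m\le n$. For all small $h>0$, there are $v_0,\dots,v_N\in\mathbb Z^m$ with $\|v_{i+1}-v_i\|=1$, $\|hv_i\|\le\frac18$,*
$$|i-i'|\le C\|v_i-v_{i'}\|^{r+1}\quad\text{for all }i,i',\tag{23}$$
*and $N\ge ch^{-\min(m,r+1)}/\log^m(1/h)$. The logarithm is needed only if $m=r+1$.*

*Proof.* Consider a path in a box $\prod_p[0,b_p]$ that runs from $0$ to the opposite corner. *Tripling* it in coordinate $p$ with gap $q$ means concatenating

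1. the path itself;
2. a connector of $q$ unit edges in direction $e_p$;
3. the mirror image of the path in the hyperplane $\{x_p=b_p+q/2\}$, traversed backwards;
4. a second such connector;
5. the path translated by $2(b_p+q)e_p$.

The result again joins opposite corners of a box. Start from a single point. At stage $j=0,1,\dots$, triple once in each coordinate with gap $q_j:=\lceil3^{jm/(r+1)}\rceil$. The number $N_j$ of edges and the side $D_j$ of the cube after $j$ stages satisfy
$$N_{j+1}+q_j=3^m(N_j+q_j),\qquad D_{j+1}=3D_j+2q_j.$$
Thus $3^{jm}-1\le N_j\le C3^{jm}$. Moreover, $D_j$ is at most $C3^j$, $Cj3^j$ or $C3^{jm/(r+1)}$, according as $m<r+1$, $m=r+1$ or $m>r+1$. Taking the largest $j$ for which that bound is at most $1/(8h\sqrt m)$ gives the estimate on $N$.

Choose $C_0\ge1$ with $N_{j+1}\le C_0q_j^{r+1}$ for all $j$. We show that each tripling preserves (23) with constant $C_0$. If a subpath contains a whole new connector, its endpoints are at least $q_j$ apart, and (23) holds. A subpath inside a connector also satisfies (23).

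Any other subpath consists of $d\ge0$ connector edges and a portion of one copy, whose displacement we call $b$. If $d>0$, that portion starts at the first point of the copy or ends at its last point, so $b^Te_p\ge0$. The subpath therefore has at most
$$d+C_0\|b\|^{r+1}\le C_0(d^2+\|b\|^2)^{(r+1)/2}\le C_0\|de_p+b\|^{r+1}$$
edges, and $de_p+b$ is its displacement. ∎

Note that (23) implies $Nh^{r+1}\le C$. We next turn the path into a valley that retains approximate gradient steps.

**Lemma 7.** *There is $c_1>0$ such that, with $m$, $h$ and $N$ as in Lemma 6, there exist $u:\mathbb R^m\to\mathbb R$ of $C^{r,1}$ norm at most $C$ and a point $y_0$ with the following property. Let $0<\alpha\le c_1$ and $K\le N/(8\alpha)$, and assume that for $k<K$,*
$$y_{k+1}=y_k-\alpha_kh\,(h^{-r}\nabla u(y_k)+b_k),\qquad0\le\alpha_k\le\alpha,\quad\|b_k\|\le c_1.\tag{24}$$
*Then $\|y_K\|\le1$, $\ 0.99\,h^r\le\|\nabla u(y_K)\|\le1.01\,h^r$, and $\|\nabla^2u\|\le Ch^{r-1}$ on $\mathcal B(y_K,c_1h)$.*

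*Proof.* By (23), the polygon $v_0\cdots v_N$ does not intersect itself. Round each corner, within distance $\frac14$ of its vertex, with a copy of one fixed arc. We obtain an embedded $C^\infty$ curve $\Gamma:[0,T]\to\mathbb R^m$ of unit speed, with $T\ge N/2$.

Up to translation, $\Gamma$ has finitely many local configurations. Hence there is $\varrho_0\in(0,\frac18)$, independent of $h$, such that every $Y$ within $\varrho_0$ of $\Gamma([1,T-1])$ has a unique nearest point $\Gamma(t)$ on the curve. Write $Y=\Gamma(t)+v$. The functions $t(Y)$ and $v(Y)$ are smooth, and their derivatives of each positive order are bounded independently of $h$. With $V:=\frac12\|v\|^2$,
$$\nabla V=v,\qquad\nabla t=\frac{\Gamma'(t)}{1-v^T\Gamma''(t)},\qquad v^T\nabla t=0.$$

Let $U:=V-t$. Set $u(y):=h^{r+1}U(y/h)$ whenever $y/h$ is within $\varrho_0/2$ of $\Gamma([1,T-1])$. There, $|u|\le C$ and $\|\nabla^ju\|\le Ch^{r+1-j}$ for $1\le j\le r+1$. Pairs at distance at most $h\varrho_0/2$ satisfy (3) by Taylor's theorem in the larger tube. All other pairs satisfy (4), because (23) gives
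$$|U(Y)-U(Y')|\le C(1+\|Y-Y'\|)^{r+1}.$$
Proposition 2 extends $u$ to $\mathbb R^m$.

Fix $\varrho\le\varrho_0/4$ so small that $\|\nabla t\|$ and $\|\nabla U\|$ lie in $[0.99,1.01]$ when $\|v\|\le\varrho$. With $Y_k:=y_k/h$, (24) reads $Y_{k+1}=Y_k-\alpha_k(\nabla U(Y_k)+b_k)$.

Assume that $V(Y_k)\le\frac12\varrho^2$ and $1\le t(Y_k)\le T-1$. If $c_1\le\varrho_0/8$ is small enough, Taylor's theorem gives
$$V(Y_{k+1})\le(1-2\alpha_k)V(Y_k)+Cc_1\alpha_k\le\tfrac12\varrho^2,\qquad0\le t(Y_{k+1})-t(Y_k)\le2\alpha_k.$$
Take $y_0:=h\Gamma(1)$. By induction, $\|v(Y_K)\|\le\varrho$ and $1\le t(Y_K)\le1+N/4\le T-1$. The conclusions follow. ∎

Let a sequence $0\le\sigma_k\le\epsilon^2$ be given. A *slow run of length $K$* consists of a function $f$ of $C^{r,1}$ norm at most $C$ on $\mathcal B(0,4)$ and points $x_0,\dots,x_K\in\mathcal B(0,2)$ such that, for $k<K$ and $s_k:=x_{k+1}-x_k$,
$$\|g_k\|>\epsilon,\quad H_k\succ0,\quad(H_k+\sigma_kI)s_k=-g_k,\quad\|s_k\|\le1,\quad\rho_k\ge1.$$
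Because $H_k\succ0$, the last condition holds whenever $f_k-f_{k+1}\ge-g_k^Ts_k$.

**Lemma 8.** *For every such sequence $\{\sigma_k\}$, there are slow runs of length at least $c\epsilon^{-\beta}\Lambda^{-n}$ for*

1. *$\beta=\min(n,r+1)/r$;*
2. *$\beta=2\min(n-1,r+1)/(r+1)$;*
3. *$\beta=\frac12+\frac{3}{2r}\min(n-2,r)$, provided $r\ge4$.*

*Proof.* In the first two parts, every derivative that we do not prescribe at an interpolation point is set to zero.

*Part 1.* Apply Lemma 6 with $m=n$ and $h^r=2\epsilon$. Set $x_k:=hv_k$ and $f_k:=-kh^{r+1}$. For $k<N$, prescribe
$$g_k:=-h^{r-1}s_k,\qquad H_k:=(h^{r-1}-\sigma_k)I.$$
By (23), these data satisfy (4), so Proposition 2 provides $f$. We have $\|g_k\|=2\epsilon$ and $f_k-f_{k+1}=-g_k^Ts_k$. This is a slow run of length $N$.

*Part 2.* Apply Lemma 6 with $m=n-1$ and $h^{r+1}=\epsilon^2$. Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, and set
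$$x_k:=(hv_k,\ \epsilon)\quad(k\text{ even}),\qquad x_k:=(hv_k+\tfrac12e_1,\ -\epsilon)\quad(k\text{ odd}).$$
Let $\chi(y)$ be a fixed smooth function equal to $1$ near $\mathcal B(0,\frac18)$ and to $-1$ near $\mathcal B(\frac12e_1,\frac18)$. We take $f(x):=\frac12(z+\epsilon\chi(y))^2+\bar u(x)$, where $\bar u(x_k):=-6k\epsilon^2$ and, for $k<N$,
$$\nabla\bar u(x_k):=(-2\epsilon^2(y_{k+1}-y_k),\,0),\qquad\nabla^2\bar u(x_k):=\operatorname{diag}(2\epsilon^2I,\,0)-\sigma_kI.$$
Points of equal parity satisfy (4) by (23). Points of opposite parity do so because they are at least $\frac14$ apart and the values are bounded. Proposition 2 provides $\bar u$.

Now $H_k\succ0$, $H_k+\sigma_kI=\operatorname{diag}(2\epsilon^2I,1)$, and the last component of $g_k$ is $2z_k=\pm2\epsilon$. The regularized step is thus $x_{k+1}-x_k$, and $-g_k^Ts_k\le6\epsilon^2=f_k-f_{k+1}$. This is again a slow run of length $N$.

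*Part 3.* Set $\ell:=2\sqrt\epsilon$ and $h^r:=2\epsilon\ell$. Since $r\ge4$, $\ell/h\to0$ and $h^{r-1}=o(\epsilon)$ as $\epsilon\to0$. Take $u$ and $y_0$ from Lemma 7 with $m=n-1$, and define
$$f(y,z):=u(y)+\tfrac12w^2,\qquad w:=z+\tfrac12\|y\|^2.$$
For a step $s=(s_y,s_z)$, let $\zeta:=s_z+y^Ts_y$. The value of $w$ after the step is $w_+=w+\zeta+\frac12\|s_y\|^2$, and
$$\varphi(s;x)=u+\nabla u^Ts_y+\tfrac12s_y^T(\nabla^2u+wI)s_y+\tfrac12(w+\zeta)^2.\tag{25}$$

Write $w=2\epsilon\omega$. Assume that $\omega\in\mathcal J:=[0.9,1.1]$ and that $y$ satisfies the conclusions of Lemma 7. The estimates below are uniform under these conditions.

Since $\nabla^2u=o(\epsilon)$ and $\|y\|\le1$, (25) shows that $H:=\nabla^2f(x)\succeq c\epsilon I$. The Newton step $\bar s$ has $\zeta=-w$ and $\bar s_y=-(\nabla^2u+wI)^{-1}\nabla u$, so $\|\bar s\|=O(\ell)$. For $0\le\sigma\le\epsilon^2$, the regularized step differs from $\bar s$ by $-\sigma(H+\sigma I)^{-1}\bar s=O(\epsilon^{3/2})$. It therefore satisfies $w+\zeta=o(\epsilon)$ and
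$$s_y=-\frac\ell\omega\left(h^{-r}\nabla u+o(1)\right),\qquad\omega_+=\frac{\|h^{-r}\nabla u\|^2}{\omega^2}+o(1).\tag{26}$$
The first relation has the form (24) with $\alpha:=2\ell/h$. The second gives $\omega_+>1.1$ when $\omega=0.9$, and $\omega_+<0.9$ when $\omega=1.1$.

Let $K:=\lfloor N/(8\alpha)\rfloor$. We select $z_0$, or equivalently $\omega_0$, by constructing nested closed intervals $\mathcal J_k$ of initial values. We require that $\omega_0,\dots,\omega_k\in\mathcal J$ on $\mathcal J_k$, and that $\omega_k$ map $\mathcal J_k$ onto $\mathcal J$.

Take $\mathcal J_0:=\mathcal J$. Given $\mathcal J_k$ with $k<K$, Lemma 7 and (26) apply successively to steps $0,\dots,k$. Hence $\omega_{k+1}$ is continuous on $\mathcal J_k$ and takes values on both sides of $\mathcal J$. It thus maps a closed subinterval $\mathcal J_{k+1}$ exactly onto $\mathcal J$.

Choose $\omega_0\in\mathcal J_K$. Then $\|g_k\|\ge w_k>\epsilon$ for $k\le K$. The error of the quadratic expansion of $u$ over a step is $O(h^{r-1}\ell^2)=o(\epsilon^2)$, and $\frac12\|s_y\|^2=w_++o(\epsilon)$. By (25),
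$$\varphi(s_k;x_k)-f(x_{k+1})=w_{k+1}\left(w_k-\tfrac12w_{k+1}\right)+o(\epsilon^2)>0.$$
Hence $\rho_k>1$, and we have a slow run of length
$$K\ge cNh/\ell\ge c\epsilon^{-1/2}h^{-\min(n-2,r)}\Lambda^{-n}.$$
Substituting $h^r=4\epsilon^{3/2}$ gives the stated exponent. ∎

**Theorem 4.** *Fix $n\ge2$, $r\ge2$ and the parameters of Algorithm 1. There are $L$ and $R$ such that, for all small $\epsilon$, some problem satisfying Problem Assumption 1 has $k_\epsilon\ge c\epsilon^{-\beta_{1/2}}\Lambda^{-n}$. The iterations counted are all very successful and have $H_k\succ0$, so the bound holds for every nonpositive-curvature handler. The same bound holds for the trust-region method.*

*Proof.* One of the exponents of Lemma 8 equals $\beta_{1/2}$. It is the first if $(n,r)\in\{(2,2),(3,2),(2,3)\}$, the second in the other cases with $r\le3$, and the third if $r\ge4$.

Take the corresponding slow run, call its initial point $x^\circ$, and normalize $f(x^\circ)=0$. Multiply $f$ by a fixed smooth cutoff equal to $1$ on $\mathcal B(0,3)$ and to $0$ outside $\mathcal B(0,4)$. Add a fixed smooth, nonnegative, coercive function that vanishes on $\mathcal B(0,10)$. Problem Assumption 1 then holds with $L$ and $R$ independent of $\epsilon$.

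For the trust-region method, use the run with $\sigma_k\equiv0$. Its steps are Newton steps of length at most $1\le\Delta_0$, and the radius never decreases. The method thus follows the run.

For Algorithm 1, we prepend iterations that reduce the given $\sigma_0$. Let $K_0=O(\Lambda)$ be the least integer with $\sigma_0\gamma_3^{K_0-1}\le\epsilon^2$, and use the run built for the sequence $\sigma_0\gamma_3^{K_0+k}$. Set
$$p_k:=(-1)^k\left(6+\tfrac1{k+1}\right)e_1\quad(k<K_0),\qquad p_{K_0}:=x^\circ.$$
Let $s_k:=p_{k+1}-p_k$, so that $4\le\|s_k\|\le14$, and let $\mu_k:=\epsilon+\sigma_0\gamma_3^{k-1}$. At $p_k$, for $k<K_0$, prescribe
$$f_k:=\sum_{i=k}^{K_0-1}\mu_i\|s_i\|^2,\qquad g_k:=-\mu_ks_k,\qquad H_k:=(\mu_k-\sigma_0\gamma_3^k)I\succ0.$$

These data are at most $C(K_0\epsilon+\gamma_3^k)\le C(k+1)^{-2(r+1)}$. The balls $\mathcal B(p_k,\frac14(k+1)^{-2})$ are disjoint and lie where $f$ vanishes. In each one, add the quadratic with these data, multiplied by a rescaled cutoff equal to $1$ near the center. The $C^{r,1}$ norm increases by at most $C$, so Problem Assumption 1 holds from $p_0$ with constants independent of $\epsilon$.

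We have $\|g_k\|>\epsilon$ and $\|g_{k+1}\|\ge\sigma_0\gamma_3^k$ for $k<K_0$. By induction, the algorithm visits $p_0,\dots,p_{K_0}$ with $\rho_k\ge1$, and both Base and Fast give $\sigma_k=\sigma_0\gamma_3^k$. It then follows the slow run, where the two updates still agree because $\sigma_k<\epsilon$. ∎

## 8 Slow Convergence in the Presence of Nonpositive Curvature

We now place the valley of Lemma 7 on a ridge. The negative curvature across the ridge forces the Sigma handler to keep a large shift.

**Theorem 5.** *Fix $n\ge2$, $r\ge2$ and the parameters of Algorithm 1 with the Sigma handler. There are $L$ and $R$ such that, for all small $\epsilon$, some problem satisfying Problem Assumption 1 has $k_\epsilon\ge c\epsilon^{-\beta_1}\Lambda^{-n}$.*

*Proof.* Apply Lemma 7 with $m=n-1$ and $h^r=2\epsilon$. Set $f(y,z):=u(y)-\frac12z^2$, modified outside $\mathcal B(0,3)$ by the cutoff and the coercive term of Theorem 4. Start at $x^\circ:=(y_0,0)$.

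Assume that $z_k=0$ and that $y_k$ satisfies the conclusions of Lemma 7. Then $\|g_k\|>\epsilon$. Since $H_k$ has the eigenvalue $-1$, a step is computed only if $\sigma_k>1$. That step has $s_z=0$ and
$$s_y=-(\nabla^2u+\sigma_kI)^{-1}\nabla u=-\frac{h^r}{\sigma_k}\left(h^{-r}\nabla u+O(h^{r-1})\right).$$
Hence $z_{k+1}=0$, and (24) holds with $\alpha:=h^{r-1}$, where $\alpha_k=0$ if the iterate does not move. By induction and Lemma 7,
$$k_\epsilon\ge\frac{N}{8h^{r-1}}\ge c\,\epsilon^{-(r-1+\min(n-1,\,r+1))/r}\Lambda^{-n}=c\,\epsilon^{-\beta_1}\Lambda^{-n}.\qquad∎$$

**Remark 2.** The start need not lie on the ridge. The objective above vanishes for $5\le\|x-x^\circ\|\le9$. Add a smooth function supported in that shell and equal to $\Psi(\|x-x^\circ\|)$ for $6\le\|x-x^\circ\|\le8$, where $\Psi'(t)=\sigma_0t(4-\log t)$. In the smaller shell the Hessian is positive definite and $\Psi'(t)/(\Psi''(t)+\sigma_0)=t$. The first step therefore lands on $x^\circ$, and it is accepted if the additive constant in $\Psi$ is large enough. Theorem 5 thus holds on an open set of starting points whose volume does not depend on $\epsilon$.

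Theorems 2–5 combine into the result announced in the introduction.

**Theorem 6.** *Fix $n\ge2$, $r\ge2$, the parameters of the method, and sufficiently large $L$ and $R$. For all small $\epsilon$, the supremum of $k_\epsilon$ over the problems that satisfy Problem Assumption 1 lies between $c\epsilon^{-\beta}\Lambda^{-n}$ and $C\epsilon^{-\beta}\Lambda^5$, where*

- *$\beta=\beta_1=\min\left\{2,\ 1+\frac{n-2}{r}\right\}$ for Algorithm 1 with the Sigma handler;*
- *$\beta=\beta_{1/2}=\min\left\{2,\ \max\left\{\frac nr,\ \frac12+\frac{3(n-2)}{2r}\right\}\right\}$ for Algorithm 1 with the AG handler and for the trust-region method.*

*Both exponents equal $2$ exactly when $n\ge r+2$, and $\beta_{1/2}<\beta_1$ exactly when $r\ge3$ and $n\le r+1$.*

## 9 Discussion

Theorem 6 determines how far the conclusion of [15] extends to bounded level sets. Nonpositive-curvature steps leave the exponent unchanged when $n\ge r+2$, and also when only a Lipschitz Hessian is assumed. In the latter case the exponent is $\min(2,n/2)$, and by Remark 1 none of the Newton methods considered has a better exponent than steepest descent. In every other case, nonpositive-curvature steps give a polynomial improvement.

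The proofs show where the improvement comes from. Without such steps, a negative eigenvalue can keep the shift large, so that the accepted steps behave like gradient steps. With them, a large shift caused by negative curvature comes with a proportionate decrease in $f$.

The trust-region method and R2N with the AG handler have exponent at most $\frac32$, the dimension-free exponent of cubic regularization, exactly when $n\le2+\frac23r$. Our constants may grow rapidly with $n$ and $r$, so the results describe the dependence on $\epsilon$ and are not practical iteration estimates.

We have not determined the exact powers of the logarithm. Nor do our upper bounds cover truncated Krylov solvers. Those can miss negative curvature nearly orthogonal to the gradient, in which case Lemma 2 gives no useful bound. Their exact exponent, and that of the Levenberg-Marquardt variant of [15], remain open.
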